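\documentclass{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\begin{document}

\title{How many replicates does threshold estimation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$--value method of Sen, Banerjee and Michailidis finds where a regression function is at its baseline by sampling more and more responses at every dose. We ask how much replication the problem itself requires, when neither the smoothness of the function nor the shape of the baseline zone is known. For a random design with heteroscedastic errors, consistent estimation is possible if and only if the number of doses observed at least \emph{twice} tends to infinity. Replication is necessary even for binary or normal responses with continuous parameters, and even for the one--dimensional threshold if the error law is unrestricted. Sequential designs with arbitrarily close doses are no substitute. A third replicate is not needed: for discrete, normal or unimodal responses, whatever can be estimated consistently with any amount of replication can be estimated consistently from duplicates. We also treat an unknown baseline, with no condition on other flat stretches. Homoscedastic errors turn out to be an exception. For them one response per dose suffices, even when both the baseline and the error law are unknown.
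\end{abstract}

\section{Introduction and Problem Formulation}

A dose--response study often aims to find the doses at which a treatment does nothing. With one agent these usually form an interval that ends at the minimum effective dose. With several agents, or with a spatial covariate as in imaging, they form a region of unknown shape. Sen, Banerjee and Michailidis (2010), henceforth SBM, take $m$ responses at each of $n$ doses, compute a $p$--value at each dose and fit a stump to the $p$--values. Their method uses no information on how the regression function leaves its baseline. It does need $m\to\infty$, since for fixed $m$ it generally converges to a point beyond the threshold. For unequal replication, SBM ask that the smallest number of replicates tend to infinity. As responses are costly, it is natural to ask whether this requirement belongs to the problem or only to the method.

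To state the question precisely, let $X_1,\ldots,X_n$ be i.i.d.\ doses with unknown law $P_X$ on $[0,1]^q$. Given the doses, we observe independent responses
\begin{equation}\label{model}
Y_{ij}=\mu(X_i)+\epsilon_{ij}\sim Q_{X_i},\qquad j=1,\ldots,m_i .
\end{equation}
The numbers $m_i\ge1$ are non--random and may depend on $n$. The law $Q_x$ has mean $\mu(x)\ge\tau_0$ and a variance $\sigma^2(x)$ that is finite for $P_X$--almost every $x$. We call $Q=(Q_x)$ a \emph{field}, and assume only that it is measurable in $x$. The target is the \emph{baseline zone}
\[
S=\{x:\mu(x)=\tau_0\}.
\]
An estimator $\hat S$ is \emph{consistent} if $P_X(\hat S\triangle S)\pto0$ under every member of the model at hand; no uniformity is required. In the \emph{threshold problem}, $q=1$, $S=[0,d^0]$ with $0<d^0<1$, $P_X$ has a density that is positive near $d^0$, and the target is $d^0$. The quantity that decides consistency turns out to be
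\[
k_n=\#\{i\le n: m_i\ge2\}.
\]
For balanced designs and $P_X(S)>0$, our results give the following table.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Responses & $\tau_0$ & Least $m$ for estimating $S$\\ \hline\hline
Homoscedastic, unknown error law & known or not & 1\\
Binary & known or not & 2\\
Normal, $\mu$ and $\sigma$ continuous & known or not & 2\\
Heteroscedastic, $EY^2<\infty$ & known or not & 2\\
Heteroscedastic, $\sigma^2(x)<\infty$ & known & 2 (also for $d^0$)\\
Heteroscedastic, $\sigma^2(x)<\infty$ & unknown & none, not even $m\to\infty$\\ \hline
\end{tabular}
\end{center}

The closest earlier results assume either growing replication or regularity. Mallik et al.\ (2011) estimate $d^0$ with fixed $m$ by kernel smoothing, under continuity conditions on $\mu$ and on the conditional moments of the errors. They justify their $p$--value estimator of $\tau_0$, which is that of SBM, only for $m\to\infty$, homoscedastic errors and no other flat stretch. Mallik, Banerjee and Woodroofe (2013) treat convex zones in the plane and discuss some other classes of shapes. Hu\v{s}kov\'a, Neumeyer and Selk (2026) obtain rates for a one--dimensional gradual change. Rigollet and Vert (2009) handle flat parts of a density by shifting the level of a plug--in estimator, by an amount that depends on its known smoothness. Our procedure also shifts the level, but learns the amount from the data.

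That duplicates measure lack of fit goes back to Fisher (1922). Barber (2020) shows that, without repeated covariates, distribution--free confidence intervals for a binary regression function cannot shrink. Lee and Barber (2021) and Johnson et al.\ (2024) get around this with repeated covariates and paired responses, and our Lemma \ref{fit} is essentially the error bound of the latter paper. Those results concern uniform coverage. They do not make replication necessary for consistency, and indeed $\mu$ itself can be estimated consistently from single responses whenever $EY^2<\infty$ (Stone (1977)). To our knowledge, the replication needed for consistent estimation of $S$ has not been determined before. Our negative results combine a randomization like Barber's with a diagonal construction of a familiar type, used for instance by Nobel (1999). Sutherland (2026) gives a pointwise impossibility result for testing conditional independence.

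Section \ref{known} treats known $\tau_0$, and explains why two replicates do the work of many. Section \ref{unknown} treats unknown $\tau_0$, and Section \ref{disc} lists what remains open. All proofs are in the Appendix. Throughout, $\lambda$ is Lebesgue measure and $\|\cdot\|$ is the total variation distance.

\section{The duplicate procedure: the known $\tau_0$ case}\label{known}

Single responses give an estimate of $\mu$, but no bound on its error. A very small effect spread over an interval looks the same as a larger effect confined to a sparse and finely scattered subset. In the first case none of the interval belongs to $S$, and in the second nearly all of it does. Duplicates separate the two cases, because in the second the two residuals at a dose are correlated. We use this correlation to assign an \emph{effective number of replicates} to a fitted curve.

Put $\ell=\lfloor k_n/3\rfloor$ and take three disjoint groups of $\ell$ replicated doses. Write $[y]_b$ for $y$ truncated to $[-b,b]$. The procedure has three steps.
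\begin{enumerate}
\item Divide $[0,1]^q$ into cubes of side $1/\lceil\ell^{1/(2q)}\rceil$. For $b=1,\ldots,\ell$, let $\hat\mu_b(x)$ be the average of $[Y_{i1}]_b$ over the doses of the first group in the cube containing $x$, or $0$ if there are none.
\item From the second group compute
\[
R_b=\frac1\ell\sum_i\{[Y_{i1}]_b-\hat\mu_b(X_i)\}\{[Y_{i2}]_b-\hat\mu_b(X_i)\},\qquad
s_b=\{(R_b)_++b^2\ell^{-1/4}\}^{1/2}+\frac1b .
\]
Let $\hat b$ minimize $s_b$, and put $\hat\mu=\hat\mu_{\hat b}$ and $\hat m=1/s_{\hat b}$.
\item Form the working $p$--values
\[
Z(x;\tau)=1-\Phi\bigl(\sqrt{\hat m}\,\{\hat\mu(x)-\tau\}\bigr)
\]
and set $\hat S=\{x:Z(x;\tau_0)>1/4\}$. In the threshold problem, let $\hat d$ minimize $\sum_i\{Z(X_i;\tau_0)-\frac12 1(X_i\le d)\}^2$, where the sum runs over the third group.
\end{enumerate}

\begin{theorem}\label{suff}
In model (\ref{model}), suppose that $k_n\to\infty$. Then $\hat m\pto\infty$ and $P_X(\hat S\triangle S)\pto0$. In the threshold problem, $\hat d\pto d^0$.
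\end{theorem}

The zone may be any Borel set, and $k_n$ may grow arbitrarily slowly.

\subsection{Replication cannot be avoided}

An experimenter who controls the doses might hope to replace duplicates by doses that are extremely close. We therefore prove the converse for general designs on $[0,1]$. The $n$th design collects a fixed finite number $N_n$ of responses, one at a time. Each dose is chosen by a possibly randomized rule that may depend on all earlier doses and responses. Let $V_n$ be the event that no dose in $(1/2,1]$ is used twice, and consider the following condition.
\begin{itemize}
\item[(N)] There are $c>0$ and infinitely many $n$ such that $V_n$ has probability at least $c$ under every field.
\end{itemize}
Every design that never repeats a dose satisfies (N).

\begin{theorem}\label{nec}
Suppose that $\tau_0$ is known and that the designs satisfy (N). Then none of the following problems has a consistent estimator, even if it is known that $S\supset[0,1/2]$.
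\begin{enumerate}
\item[(a)] Estimation of $S$, with loss $\lambda(\hat S\triangle S)$, when the responses are binary, $0\le\tau_0<1$ and $\mu$ is continuous.
\item[(b)] Estimation of $S$, with the same loss, when the responses are normal, $\mu$ and $\sigma$ are continuous and $1\le\sigma^2\le2$.
\item[(c)] Estimation of $d^0$, when $S=[0,d^0]$, each $Q_x$ has a Lebesgue density and $\sigma^2(x)<\infty$ for $\lambda$--almost every $x$.
\end{enumerate}
\end{theorem}

Return to model (\ref{model}) with uniform doses. If $k_n\le k$ for infinitely many $n$, then (N) holds with $c=2^{-k}$, since all the replicated doses fall in $[0,1/2]$ with at least this probability. The two theorems therefore match.

\begin{cor}
In model (\ref{model}) with $P_X$ uniform on $[0,1]$, each of the problems (a), (b) and (c) has a consistent estimator if and only if $k_n\to\infty$.
\end{cor}

{\bf Remark:} Problem (c) lies within the heteroscedastic setting of SBM, where their estimator is consistent as $m,n\to\infty$. Our counterexample has an unbounded variance function, and this cannot be avoided. If $EY^2<\infty$, then $\sup\{d:n^{-1}\sum_i(Y_{i1}-\tau_0)1(X_i\le d)\le n^{-1/4}\}$ is consistent for $d^0$, by Chebyshev's inequality at $d^0$ and the uniform law of large numbers beyond it. In (a) and (b) the responses are well behaved, and the difficulty comes from the unrestricted shape of the closed set $S$.

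\subsection{A Digression: Other Targets}

The role of the number two is not special to baseline zones. Let $\mathcal Q$ be a family of laws on $\mathbb R$ with the following property.
\begin{itemize}
\item[(W)] If a sequence in $\mathcal Q$ converges weakly to a member of $\mathcal Q$, then it converges in total variation.
\end{itemize}
By Scheff\'e's theorem, examples are all laws on the integers, all nondegenerate normal laws, and all laws with a unimodal density.

\begin{theorem}\label{collapse}
Let $\mathcal Q$ satisfy (W). Consider any collection of pairs $(P_X,Q)$ with $Q_x\in\mathcal Q$ for all $x$, and any loss function. Suppose that, for some choice of the $m_i$ in (\ref{model}), there is an estimator whose loss tends to zero in probability under every pair in the collection. Then there is a randomized estimator with this property for every choice of the $m_i$ with $k_n\to\infty$, and in particular for $m_i\equiv2$.
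\end{theorem}

The proof uses the duplicates to fit the whole field and to bound the error of the fit in total variation. It then simulates the heavily replicated experiment, at the largest size that this bound justifies.

\section{The Case of an Unknown $\tau_0$}\label{unknown}

We now assume that $P_X(S)>0$, so that $\tau_0$ is identifiable. SBM estimate $\tau_0$ by making the $p$--values as close to $1/2$ as possible. Their condition (A) excludes other flat stretches of $\mu$, which would compete with the baseline. The estimators below need no such condition. Applied to $-Y$, they also recover a flat stretch at the maximum, without the prior separation of the two levels that SBM use in their Section 4.

{\bf Heteroscedastic errors:} Let $\hat\tau$ be the smallest $t$ such that $\hat\mu(X_i)\le t$ for at least a fraction $\min(1,\hat m^{-1/8})$ of the third group. Carry out Step 3 with $\hat\tau$ in place of $\tau_0$.

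\begin{theorem}\label{tau}
Consider model (\ref{model}) with $\tau_0$ unknown and $P_X(S)>0$.
\begin{enumerate}
\item[(i)] If $EY^2<\infty$ and $k_n\to\infty$, then $\sqrt{\hat m}(\hat\tau-\tau_0)\pto0$ and the conclusions of Theorem \ref{suff} hold.
\item[(ii)] If it is assumed only that $\sigma^2(x)<\infty$ for every $x$, then $S$ has no consistent estimator for any choice of the $m_i$, even when $P_X$ is uniform on $[0,1]$.
\end{enumerate}
\end{theorem}

Thus more replication would not allow the moment condition in (i) simply to be dropped.

{\bf Homoscedastic errors:} Suppose that $Y_i=\mu(X_i)+\epsilon_i$, with one response per dose and i.i.d.\ errors that are independent of the doses. The error law is unknown, so fine variation in $\mu$ can still be mistaken for noise. Nevertheless $S$ can be estimated. The idea, in the spirit of the one--sided inference of Donoho (1988), is to retain every cube that could be mostly at baseline.

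Partition $[0,1]^q$ into dyadic cubes of side $2^{-j}$, where $j$ is the largest integer with $2^{qj}\le n^{1/4}$. Call a cube $I$ \emph{occupied} if it contains at least $\sqrt n$ doses, and let $\hat F_I$ be the empirical law of its responses. Let $\rho$ be the L\'evy metric. For occupied cubes write $I\preceq J$ if there are a law $H$ on $\mathbb R$ and laws $G,G'$ on $[0,\infty)$ with
\begin{equation}\label{order}
G(\{0\})\ge\tfrac12,\qquad \rho(\hat F_I,H*G)<n^{-1/5},\qquad \rho(\hat F_J,H*G')<n^{-1/5}.
\end{equation}
This is an open condition on $(\hat F_I,\hat F_J)$, so it is measurable. Let $\tilde S$ be the union of the occupied cubes $I$ such that $I\preceq J$ for every occupied $J$.

\begin{theorem}\label{homo}
For every error law, every $P_X$ and every measurable $\mu\ge\tau_0$ with $P_X(S)>0$, we have $P_X(\tilde S\triangle S)\pto0$.
\end{theorem}

{\bf Remark:} It matters that the baseline is attained. If $S$ is allowed to be empty, single responses do not suffice in this model, even when $\tau_0$ is known. We show this after the proof of Theorem \ref{nec}. Theorem \ref{suff} has no such restriction.

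\section{Concluding Discussion}\label{disc}

For consistency, replicates are needed to measure the error of a fit, and pairs are enough for that purpose. Some responses supply their own pairs. A Poisson count can be thinned into two independent counts with half the mean. A normal response with \emph{known} variance yields the independent pair $Y\pm\sigma\xi$, where $\xi$ is an auxiliary standard normal variable. Theorem \ref{nec} shows that nothing can replace true duplicates for a binary response, or for a normal response whose variance is an unknown function of the dose.

Our results concern consistency only. The exponents in the procedures were chosen to keep the proofs short, and we make no claim about rates or about performance in small samples, where further replicates may well help. We also leave two questions open. Condition (N) does not cover all sequential designs that repeat a bounded number of adaptively chosen doses, and we do not know whether some of these succeed. Nor do we know how far condition (W) can be weakened.

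\section{Appendix}

Two auxiliary results come first. One underlies the positive statements about duplicates, and the other underlies Theorem \ref{nec}. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of square summable sequences.

\begin{lemma}\label{fit}
Let $\psi=(\psi_1,\psi_2,\ldots)$ be measurable functions on $\mathbb R$ with $\sum_j\sup_y\psi_j^2(y)\le1$, and let $f(x)=\int\psi\,dQ_x$. Let $\hat f$ be the histogram estimate of Step 1, computed from the values $\psi(Y_{i1})$ in the first group. From the second group compute
\[
R=\frac1\ell\sum_i\langle\psi(Y_{i1})-\hat f(X_i),\,\psi(Y_{i2})-\hat f(X_i)\rangle,\qquad \hat r=(R_++\ell^{-1/4})^{1/2}.
\]
Then $P\{\int|\hat f-f|^2dP_X>\hat r^2\}\le2e^{-\sqrt\ell/32}$, and $\hat r\pto0$ as $\ell\to\infty$.
\end{lemma}

{\bf Proof:} Put $\Delta=\int|\hat f-f|^2dP_X$. Given the first group, the terms of $R$ are i.i.d.\ and lie in $[-4,4]$. Their mean is $\Delta$, because $Y_{i1}$ and $Y_{i2}$ are independent given $X_i$. Hoeffding's inequality gives $P(|R-\Delta|>\ell^{-1/4})\le2e^{-\sqrt\ell/32}$. Outside this event, $\Delta\le\hat r^2\le\Delta+2\ell^{-1/4}$.

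The histogram regression estimate on cubes of side $h$, with $h\to0$ and $\ell h^q\to\infty$, has expected squared $L_2(P_X)$ error tending to zero for every $P_X$ and every square integrable response (Gy\"orfi et al.\ (2002), Theorem 4.2). This applies to each coordinate of $\hat f$. Coordinate $j$ contributes at most $4\sup\psi_j^2$ to $\Delta$, so $E\Delta\to0$ by dominated convergence. \hfill$\Box$

Let $W$ be a standard Brownian motion, and for $L\ge1$ put
\[
U_L(x)=\Phi\{W(Lx+1)-W(Lx)\},\qquad 0\le x\le1 .
\]
This process has continuous paths and uniform marginals. Its values at points that are pairwise more than $1/L$ apart are independent. For a design with $N$ responses, let $P_Q$ be the law of the data, including any auxiliary randomization, under the field $Q$. Coupling the responses one at a time gives
\begin{equation}\label{couple}
\|P_Q-P_{Q'}\|\le N\sup_x\|Q_x-Q'_x\| .
\end{equation}

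\begin{lemma}\label{scramble}
Let $\Gamma(x,u)$, for $x,u\in[0,1]$, be laws with jointly measurable densities relative to a fixed probability measure. Suppose that $\Gamma(x,u)$ does not depend on $u$ when $x$ is outside an interval $A$. Define the fields $\bar\Gamma_x=\int_0^1\Gamma(x,u)\,du$ and $\Gamma^L_x=\Gamma(x,U_L(x))$. If $E$ is an event on which no dose in $A$ is used twice, then
\[
\liminf_{L\to\infty}\,\mathbb E_W P_{\Gamma^L}(E)\ge P_{\bar\Gamma}(E).
\]
\end{lemma}

{\bf Proof:} Let $\gamma(x,u,y)$ be the densities, and let $P_0$ be the law of the data when every response is drawn from the reference measure. The design rules do not depend on the field. Hence $P_{\Gamma^L}$ has density $\prod_{i\le N}\gamma(x_i,U_L(x_i),y_i)$ relative to $P_0$. Let $E_L$ be the part of $E$ on which the doses in $A$ are pairwise more than $1/L$ apart. On $E_L$ the expectation of the product over $W$ is $\prod_i\int_0^1\gamma(x_i,u,y_i)\,du$, which is the density of $P_{\bar\Gamma}$. Fubini's theorem gives $\mathbb E_WP_{\Gamma^L}(E_L)=P_{\bar\Gamma}(E_L)$, and $E_L\uparrow E$. \hfill$\Box$

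{\bf Proof of Theorem \ref{suff}:} Write $\hat s=1/\hat m$, $\mu_b(x)=\int[y]_b\,dQ_x$ and $v(x)=\int y^2dQ_x$. Apply Lemma \ref{fit} with the single function $\psi(y)=[y]_b/b$, for which $s_b=b\hat r+1/b$. For each fixed $b$ we get $s_b\pto1/b$, so $\hat s\pto0$. A union bound shows that, with probability at least $1-2\ell e^{-\sqrt\ell/32}$,
\[
\int(\hat\mu_b-\mu_b)^2dP_X\le s_b^2\quad\mbox{for all }b\le\ell .
\]
We work on this event. Since $|y-[y]_b|\le y^2/b$, we also have $|\mu_{\hat b}-\mu|\le v\hat s$. By Chebyshev's inequality, the set $B=\{x:|\hat\mu(x)-\mu(x)|>2\hat s^{3/4}\}$ therefore satisfies
\begin{equation}\label{bad}
P_X(B)\le\hat s^{1/2}+P_X(v>\hat s^{-1/4}).
\end{equation}
Let $\nu=\frac121_S$. As $\Phi$ is $1$--Lipschitz, every $\tau$ with $|\tau-\tau_0|\le2\hat s^{3/4}$ satisfies
\begin{equation}\label{env}
|Z(x;\tau)-\nu(x)|\le g(x)\equiv1_B(x)+4\hat s^{1/4}+1_{S^c}(x)\bigl[1-\Phi\bigl(\hat s^{-1/2}\{\mu(x)-\tau_0\}\bigr)\bigr].
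\end{equation}
We have $v<\infty$ almost everywhere and $\mu>\tau_0$ on $S^c$. So, by (\ref{bad}) and dominated convergence, $\int g\,dP_X$ is bounded by a fixed function of $\hat s$ that tends to zero with $\hat s$. Thus $\int g\,dP_X\pto0$. On $\hat S\triangle S$ we have $|Z-\nu|\ge1/4$, so $P_X(\hat S\triangle S)\le4\int g\,dP_X\pto0$.

For the threshold problem, let $\mathbb P$ be the empirical law of the doses in the third group and put $\xi_d=\frac121_{[0,d]}$, so that $\nu=\xi_{d^0}$. The function $g$ depends only on the first two groups. Markov's inequality, applied conditionally on them, gives $\mathbb Pg\pto0$. By the definition of $\hat d$ and the triangle inequality,
\[
\mathbb P(\xi_{\hat d}-\xi_{d^0})^2\le4\,\mathbb P(Z-\nu)^2\le4\,\mathbb Pg\pto0 .
\]
By the Glivenko--Cantelli theorem, the $P_X$--mass between $\hat d$ and $d^0$ tends to zero in probability. The density of $P_X$ is positive near $d^0$, so $\hat d\pto d^0$. \hfill$\Box$

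{\bf Proof of Theorem \ref{nec}:} In (b) and (c) we may take $\tau_0=0$. Call a field of the model \emph{regular} if $\mu=\tau_0$ on $[0,1/2]$ and, according to the case,
\begin{itemize}
\item[(a)] $\mu<1$ everywhere;
\item[(b)] $\sigma^2>1$ everywhere;
\item[(c)] each $Q_x$ is a finite mixture of normal laws, has mean $1(x>3/4)$, and satisfies $\int|y|\,dQ_x\le3$.
\end{itemize}

{\bf Claim:} Let $Q$ be regular and $0<\delta<1$. There is a field $D$ in the model, the \emph{decoy}, whose baseline zone is exactly $[0,1/2]$ and which has the following property. For every $\eta\in(0,1)$ there are laws $\Gamma(x,u)$ as in Lemma \ref{scramble} and a Borel set $\Lambda\subset[0,1]$ with $\lambda(\Lambda)\le\delta$ such that:
\begin{enumerate}
\item $\sup_x\|\bar\Gamma_x-D_x\|\le\eta$.
\item $\Gamma(x,u)=Q_x$ for $x\le1/2$, and $\|\Gamma(x,u)-Q_x\|\le\delta$ for all $x,u$. The means of these two laws, and in (b) their variances, differ by at most $\delta$.
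\item If $u\notin\Lambda$, then $\Gamma(x,u)$ has the same mean as $Q_x$, and in (c) it equals $Q_x$.
\item The field $x\mapsto\Gamma(x,U(x))$ is regular for every continuous $U:[0,1]\to[0,1]$.
\end{enumerate}

We first deduce the theorem. Suppose that a consistent estimator exists. Start from the regular field $Q^1$ given by $\mu\equiv\tau_0$ in (a), by $N(0,2)$ at every dose in (b), and by $N(1(x>3/4),1)$ in (c). Suppose that $Q^j$ and $n_1<\cdots<n_{j-1}$ have been chosen. Apply the Claim to $Q^j$ with
\[
\delta_j=\frac{c\,2^{-j}}{64\max(1,N_{n_1},\ldots,N_{n_{j-1}})},
\]
and call the decoy $D^j$. The estimator is consistent under $D^j$. So (N) provides an $n_j$, larger than the earlier ones, with $P_{D^j}(E_j)\ge7c/8$. Here $E_j$ is the intersection of $V_{n_j}$ with
\[
\{\lambda(\hat S_{n_j}\triangle[0,1/2])\le1/8\}\ \mbox{ in (a) and (b)},\qquad\{|\hat d_{n_j}-1/2|\le1/8\}\ \mbox{ in (c)}.
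\]
Now take $\Gamma$ and $\Lambda$ for $\eta=c/(16N_{n_j})$. By Property 1, (\ref{couple}) and Lemma \ref{scramble} with $A=(1/2,1]$, there is an $L$ with $\mathbb E_WP_{\Gamma^L}(E_j)\ge3c/4$. The set $B_j=\{x:U_L(x)\in\Lambda\}$ has expected measure at most $\delta_j$, so $\lambda(B_j)>2^{-j}/8$ with probability at most $c/8$. Hence some continuous path of $W$ satisfies both
\[
P_{\Gamma^L}(E_j)\ge c/2\qquad\mbox{and}\qquad\lambda(B_j)\le2^{-j}/8 .
\]
Fix such a path and put $Q^{j+1}=\Gamma^L$. This field is regular by Property 4, so the induction continues.

By Property 2, $Q^j_x$ converges in total variation, uniformly in $x$, to a limit $Q^\infty_x$, and
\[
\sup_x\|Q^\infty_x-Q^{j+1}_x\|\le\sum_{i>j}\delta_i\le\frac{c}{64N_{n_j}} .
\]
Thus (\ref{couple}) gives
\begin{equation}\label{fool}
P_{Q^\infty}(E_j)\ge c/4\quad\mbox{for every }j .
\end{equation}
In (a) and (b) the parameters converge uniformly, so their limits are continuous and $Q^\infty$ belongs to the model. By Property 3, its baseline zone $S$ contains the complement of $\bigcup_jB_j$, so $\lambda(S)\ge7/8$. On $E_j$ we therefore have $\lambda(\hat S_{n_j}\triangle S)\ge1/4$, and (\ref{fool}) contradicts consistency under $Q^\infty$.

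In (c), the construction below gives $\int|y|\,d|Q^{j+1}_x-Q^j_x|\le6\delta_j$. Hence $Q^\infty_x$ has mean $1(x>3/4)$ for every $x$, and it has a density because the convergence is in total variation. By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many $B_j$. For such $x$ the sequence $Q^j_x$ is eventually constant, so $Q_x^\infty$ has finite variance. Thus $Q^\infty$ belongs to the model and has $d^0=3/4$. Again (\ref{fool}) contradicts consistency.

{\bf Proof of the Claim:} Put $\chi(x)=(2x-1)_+$. The reference measure is a fair coin in (a), and $N(0,1)$ in (b) and (c).

\emph{Case (a).} Choose $0<h\le\delta$ with $\max\mu+h<1$. Let $\Gamma(x,u)$ have success probability $\mu(x)+\chi(x)(h-u)_+$. Take $\Lambda=[0,h]$ and $D=\bar\Gamma$. The mean of $D_x$ is $\mu(x)+\chi(x)h^2/2$, which exceeds $\tau_0$ exactly when $x>1/2$. Properties 1--4 are immediate.

\emph{Case (b).} Choose $0<h\le\delta$ so small that $\min\sigma^2-h>1$, and that changing the mean and variance of any $Q_x$ by at most $h$ moves it by at most $\delta$ in total variation. Let $\beta$ be a Brownian motion started at $a\in(0,h)$. Let $T$ be the smaller of $h$ and the exit time of $\beta$ from $(0,h)$. Since $P(\beta_T=0)\to1$ as $a\downarrow0$, we can fix $a$ with $P(\beta_T\ne0)\le\delta/2$. Define
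\[
D_x=N\bigl(\mu(x)+\chi(x)a,\ \sigma^2(x)\bigr).
\]
Given the path up to time $T$, the increment $\beta_h-\beta_T$ is $N(0,h-T)$. Let $\xi$ be an independent standard normal variable. Then $\mu+\chi\beta_h+(\sigma^2-\chi^2h)^{1/2}\xi$, with the functions evaluated at $x$, has law $D_x$. Conditioning it on $(\beta_T,T)$ shows that
\begin{equation}\label{brown}
D_x=E\,N\bigl(\mu(x)+\chi(x)\beta_T,\ \sigma^2(x)-\chi^2(x)T\bigr).
\end{equation}
Choose a Borel map from $[0,1]$ to $[0,h]^2$ that carries $\lambda$ to the law of $(\beta_T,T)$. By the theorems of Lusin and Tietze, it agrees with a continuous map $(\alpha,\theta):[0,1]\to[0,h]^2$ outside a set of measure at most $\min(\eta,\delta/2)$. Put
\[
\Gamma(x,u)=N\bigl(\mu(x)+\chi(x)\alpha(u),\ \sigma^2(x)-\chi^2(x)\theta(u)\bigr),\qquad\Lambda=\{\alpha\ne0\}.
\]
Then $\lambda(\Lambda)\le\delta$. Property 1 follows from (\ref{brown}), and Properties 2--4 hold by construction.

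\emph{Case (c).} Let $D_x=Q_x$ for $x\le1/2$ and $D_x=(1-\delta^2)Q_x+\delta^2N(1,1)$ for $x>1/2$. The mean of $D_x$ is positive exactly when $x>1/2$. Put $K_x=N(1,1)$ for $x>3/4$, and
\[
K_x=(1-\eta)N(1,1)+\eta N(1-1/\eta,\,1)\qquad\mbox{for }1/2<x\le3/4 .
\]
Then $K_x$ has mean $1(x>3/4)$, $\int|y|\,dK_x\le3$ and $\|K_x-N(1,1)\|\le\eta$. Take $\Lambda=[0,\delta]$. Let $\Gamma(x,u)=(1-\delta)Q_x+\delta K_x$ if $x>1/2$ and $u\in\Lambda$, and $\Gamma(x,u)=Q_x$ otherwise. Properties 1--4 follow, as does the bound $\int|y|\,d|\Gamma(x,u)-Q_x|\le6\delta$ used above. \hfill$\Box$

{\bf Remark:} Suppose that no dose is ever repeated. Run the same induction from $Q_x^1=N(0,1)$, with $A=[0,1]$, $\Gamma(x,u)=N(\mu(x)+(h-u)_+,1)$, $D=\bar\Gamma$ and $E_j=\{\lambda(\hat S_{n_j})\le1/8\}$. Each decoy has i.i.d.\ errors and an empty baseline zone. The limit has $N(0,1)$ errors and $\lambda(S)\ge7/8$. This proves the assertion made after Theorem \ref{homo}.

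{\bf Proof of Theorem \ref{collapse}:} Take four groups of $\ell=\lfloor k_n/4\rfloor$ replicated doses. Let $\phi_1,\phi_2,\ldots$ be continuous functions, bounded by $1$, that determine weak convergence on $\mathbb R$. Put $\psi_j=2^{-j/2}\phi_j$, and let $f$, $\hat f$ and $\hat r$ be as in Lemma \ref{fit}. We work on the event $\int|\hat f-f|^2dP_X\le\hat r^2$, whose probability tends to one.

{\it Step 1: a fit with a computable error bound.} By (W), the weak and total variation topologies agree on $\mathcal Q$. So $\mathcal Q$ has a countable subset $\mathcal Q'$ that is dense in total variation, and we fix an enumeration of it. Define
\[
\mathcal Q'(z,t)=\Bigl\{K\in\mathcal Q':\Bigl|\int\psi\,dK-z\Bigr|<t\Bigr\}.
\]
Let $\omega(z,t)$ be the total variation diameter of this set, or $0$ if it is empty. By (W), $\omega(f(x),t)\to0$ as $t\downarrow0$, for every $x$.

Put $t=\hat r^{1/2}$. Let $\tilde Q_x$ be the first member of $\mathcal Q'(\hat f(x),t)$, or the first member of $\mathcal Q'$ if that set is empty. If $|\hat f(x)-f(x)|<t$, then $Q_x$ is in the closure of $\mathcal Q'(\hat f(x),t)$, and so
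\[
\|\tilde Q_x-Q_x\|\le\omega(\hat f(x),t)\le\omega(f(x),2t).
\]
The remaining $x$ have $P_X$--mass at most $\hat r^2/t^2=\hat r$. Therefore
\[
e\equiv\int\|\tilde Q_x-Q_x\|\,dP_X\le\hat r+\int\omega(\hat f,t)\,dP_X\le2\hat r+\int\omega(f,2t)\,dP_X\pto0,
\]
by dominated convergence. Let $\hat e$ be $\hat r+\ell^{-1/4}$ plus the average of $\omega(\hat f(X_i),t)$ over the third group. Chebyshev's inequality, applied conditionally on the first two groups, gives $P(e\le\hat e)\to1$ and $\hat e\pto0$.

{\it Step 2: simulation.} Let $T_k$ be the given estimator based on $k$ doses, and let $N_k$ be the total number of responses it uses. Let $\hat k$ be the largest $k\le\ell$ with $kN_k\hat e\le1$; if there is none, report an arbitrary value. Since $\hat e\pto0$, we have $\hat k\pto\infty$. Take $\hat k$ doses from the fourth group, draw the required numbers of responses at these doses from $\tilde Q$, and apply $T_{\hat k}$.

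Condition on the first three groups, and suppose that $e\le\hat e$. The doses used are i.i.d.\ from $P_X$. Coupling the responses shows that the law of the simulated data is within $N_{\hat k}e\le1/\hat k$ of the law of genuine data. Fix $\epsilon>0$, and let $p_k$ be the probability that the loss of $T_k$ on genuine data exceeds $\epsilon$. The conditional probability that our loss exceeds $\epsilon$ is at most $p_{\hat k}+1/\hat k$. As $p_k\to0$, the unconditional probability tends to zero by bounded convergence. \hfill$\Box$

{\bf Proof of Theorem \ref{tau}:} (i) We keep the notation of the proof of Theorem \ref{suff}. By (\ref{bad}) and Markov's inequality, $P_X(B)\le\hat s^{1/2}+\hat s^{1/4}EY^2$. Given the first two groups, the probability that $\mathbb P(B)\ge\hat s^{1/8}$ is therefore at most $\hat s^{3/8}+\hat s^{1/8}EY^2\pto0$. Also $\mathbb P(S)\pto P_X(S)>0$. With probability tending to one we thus have $\mathbb P(B)<\hat s^{1/8}$ and $\mathbb P(S)>2\hat s^{1/8}$. Since $\mu\ge\tau_0$, with equality on $S$, these inequalities give
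\[
\mathbb P(\hat\mu<\tau_0-2\hat s^{3/4})<\hat s^{1/8}<\mathbb P(\hat\mu\le\tau_0+2\hat s^{3/4}).
\]
Hence $|\hat\tau-\tau_0|\le2\hat s^{3/4}$, and $\sqrt{\hat m}\,|\hat\tau-\tau_0|\le2\hat s^{1/4}$. The bound (\ref{env}) now applies with $\tau=\hat\tau$, and the rest of that proof is unchanged.

(ii) Suppose that $\hat S_n$ is consistent, and let $N_n=\sum_im_i$. Start with $n_0=1$ and the field equal to $N(0,1)$ at every dose. At step $j\ge1$, choose an interval $I_j\subset(2^{-j-1},2^{-j})$ of length $2^{-j}/(16n_{j-1})$, and change the current field to $N(-1,1)$ on $I_j$. The resulting field has baseline $-1$ and baseline zone $I_j$. Choose $n_j>n_{j-1}$ such that, under this field, $\lambda(\hat S_{n_j})<1/2$ with probability at least $3/4$. Then replace $N(-1,1)$ on $I_j$ by
\[
(1-\eta)N(-1,1)+\eta N(1/\eta-1,\,1),\qquad\eta=1/(8N_{n_j}),
\]
which has mean zero. This changes the probability just mentioned by at most $1/8$. All later steps together change it by at most $n_j\sum_{i>j}\lambda(I_i)\le1/16$. The final field has finite variance at every dose and $\mu\equiv0$, so $S=[0,1]$. Yet $\lambda(\hat S_{n_j})<1/2$ with probability greater than $1/2$ for every $j$, a contradiction. \hfill$\Box$

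{\bf Proof of Theorem \ref{homo}:} Let $F$ be the law of $\tau_0+\epsilon$, and let $\delta_a$ denote the point mass at $a$.

{\it Step 1: separation.} For every $a>0$ there is a $\kappa>0$ such that no laws $H$ on $\mathbb R$ and $G,G'$ on $[0,\infty)$ satisfy
\[
G(\{0\})\ge\tfrac12,\qquad\rho(H*G,F*\delta_a)<\kappa,\qquad\rho(H*G',F)<\kappa .
\]
Otherwise there are such triples $(H_k,G_k,G'_k)$ for $\kappa=1/k$. As $H_k\le2H_k*G_k$, the sequence $H_k$ is tight. The sequences $G_k$ and $G_k'$ are then tight too, being the laws of differences of tight sequences of random variables. Passing to weak limits along a subsequence, we obtain $H*G=F*\delta_a$ and $H*G'=F$. Here $G$ and $G'$ are laws on $[0,\infty)$, and $G(\{0\})\ge1/2$ because $\{0\}$ is closed. The characteristic function of $H$ does not vanish near zero, so
\[
\varphi(z)=\int e^{izy}\,dG(y)-e^{iza}\int e^{izy}\,dG'(y)
\]
vanishes on a real interval. This function is continuous on the closed upper half--plane and analytic in its interior. By Schwarz reflection and the identity theorem, it vanishes identically. Thus $G=G'*\delta_a$, which has no mass at zero. This contradiction proves the assertion.

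{\it Step 2: typical doses.} For a cube $I$ with $P_X(I)>0$, let $G_I$ be the law of $\mu(X)-\tau_0$ given $X\in I$. Let $I_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Call $x$ \emph{typical} if
\[
G_{I_j(x)}\to\delta_{\mu(x)-\tau_0}\mbox{ weakly},\qquad G_{I_j(x)}(\{0\})\to1_S(x),
\]
and $P_X(I_j(x))\ge2^{-qj}j^{-2}$ for all large $j$. The first two properties hold $P_X$--almost everywhere by the martingale convergence theorem, applied to countably many bounded functions of $\mu(X)$. The third holds almost everywhere by the Borel--Cantelli lemma, since the cubes that violate it have total mass at most $j^{-2}$. For typical $x$ and the value of $j$ used by the estimator, $nP_X(I_j(x))\ge n^{3/4}j^{-2}$ for large $n$. So $I_j(x)$ is occupied with probability tending to one.

{\it Step 3: conclusion.} Given which doses fall in which cubes, the responses in $I$ are i.i.d.\ with law $F*G_I$. An empirical distribution function based on $k$ observations deviates uniformly from the true one by $t$ or more with probability at most $2e^{-2kt^2}$ (Massart (1990)). The L\'evy distance is at most the uniform distance. So, with probability at least $1-2n^{1/4}\exp(-2n^{1/10})$,
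\begin{equation}\label{dkw}
\rho(\hat F_I,F*G_I)<n^{-1/5}\quad\mbox{for every occupied }I .
\end{equation}
Let $x\in S$ be typical and put $I=I_j(x)$. For large $n$ we have $G_I(\{0\})\ge1/2$. If $I$ is occupied and (\ref{dkw}) holds, then the triple $(F,G_I,G_J)$ satisfies (\ref{order}) for every occupied $J$. Hence $P(x\in\tilde S)\to1$.

Now let $x\notin S$ be typical, and take $\kappa$ from Step 1 for $a=\mu(x)-\tau_0$. Since $P_X(S)>0$, there is a typical $x'\in S$. Put $I=I_j(x)$ and $J=I_j(x')$. With probability tending to one, both cubes are occupied, $\rho(\hat F_I,F*\delta_a)<\kappa/2$ and $\rho(\hat F_J,F)<\kappa/2$. Once $n^{-1/5}<\kappa/2$, Step 1 then rules out $I\preceq J$. Hence $P(x\in\tilde S)\to0$.

Fubini's theorem and dominated convergence now give $E\,P_X(\tilde S\triangle S)\to0$. \hfill$\Box$

\section*{References}

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? {\it Electron. J. Statist.} 14, 3487--3524.

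Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} 16, 1390--1420.

Fisher, R. A. (1922). The goodness of fit of regression formulae, and the distribution of regression coefficients. {\it J. Roy. Statist. Soc.} 85, 597--612.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\it A Distribution-Free Theory of Nonparametric Regression}. Springer.

Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Johnson, D. D., Tarlow, D., Duvenaud, D. and Maddison, C. J. (2024). Experts don't cheat: learning what you don't know by predicting pairs. {\it International Conference on Machine Learning}. arXiv:2402.08733.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. {\it Advances in Neural Information Processing Systems} 34.

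Mallik, A., Banerjee, M. and Woodroofe, M. (2013). Baseline zone estimation in two dimensions. arXiv:1312.6414.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. {\it Biometrika} 98, 887--900.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.} 18, 1269--1283.

Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. {\it Ann. Statist.} 27, 262--273.

Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. {\it Bernoulli} 15, 1154--1178.

Sen, B., Banerjee, M. and Michailidis, G. (2010). Threshold estimation based on a $P$-value framework. arXiv:1008.4316.

Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann. Statist.} 5, 595--620.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

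\end{document}
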